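# A Capacity-Independent Approximation Scheme for Convex Storage Operation in Radial or Outage-Tolerant Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lakshminarayana, Xu, Poor and Quek bounded by $O(1/V)$ the optimality gap of an online algorithm for storage in a DC power network. Their parameter $V$ is fixed by the storage capacity, and the bound vanishes only when all capacities grow at the same rate. We make $V$ a free parameter under two assumptions: lossy units sit at buses that can spill energy, and the network is radial or remains feasible when any one unit is switched off. The capacities are arbitrary, and loads and renewables follow any finite-valued process that has a conditional simulator. Our algorithm is always feasible, and its expected time average cost is within $25\Gamma/V$ of the true optimum, where $\Gamma$ does not depend on the capacities. On average it solves at most $V^{15V}$ single-slot optimal power flow problems per slot, whatever the network size and the capacities. No simulator or statistics are needed for i.i.d. inputs, or for an irreducible Markov chain on a known state set. We also show that the finite-horizon form of the guarantee requires work exponential in a power of $V$, even on radial networks with Markov inputs.**

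***Index terms*—** Energy storage, DC power network, approximation scheme, multiple time scales

## I. Introduction

Storage lets a grid move renewable energy from the hours in which it is produced to the hours in which it is needed. The devices in one grid can differ widely: a battery may empty within one dispatch interval, while a reservoir takes months. We consider an operator who schedules such a fleet under DC power flow constraints, with the aim of minimizing the time average cost of conventional generation.

Dynamic programming solves this problem at a cost exponential in the number of units. For a single device, hardness results and approximation schemes are known [6]. For networks, the main approach with guarantees is Lyapunov optimization, applied to one battery in [2] and to networks in [1], [3].

Theorem 1 of [1] states that, for i.i.d. inputs, the LOPN algorithm has cost at most $\overline{f_{\min}}+\tilde C/V$, where $\overline{f_{\min}}$ is the optimum. An extension covers Markov inputs. The parameter $V$ is of the order of the largest capacity $E^{\sup}$, and $\tilde C$ grows with $E^{\sup}-E^{\inf}$, where $E^{\inf}$ is the smallest capacity. The gap therefore vanishes when $E^{\sup}\to\infty$ and $E^{\inf}/E^{\sup}\to1$. The bound of Qin et al. [3] allows unequal capacities, but it too vanishes only if every unit is large. In queueing networks, better tradeoffs are known under conditions on the dual function [4], [5].

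These analyses compare the algorithm with a relaxation that has infinite buffers. They cannot certify a gap below the distance between that relaxation and the true optimum, and one small unit can keep this distance bounded away from zero. For small capacities, [1] offers a look-ahead heuristic without a guarantee.

Multistage stochastic programming does compare with the true optimum. Standard bounds are exponential in the state dimension [7] or in the number of stages [8]. The works closest to ours in method are those of Cetin, Chen and Goldberg [9] and of Zhang and Jaillet [10]. They run a first-order method on the space of policies and evaluate recursively only the entries that the current decision needs.

The first treats packing constraints, with each budget spanning the whole horizon. The second needs $e^{C/\epsilon^2}$ oracle calls per stage for accuracy $\epsilon$, and couples the stages through the objective rather than through hard constraints. Its constant $C$ depends on the diameter of the decision sets, so using storage levels as decisions puts the capacities in the exponent.

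### A. Summary of Results

We propose the **Multi-Scale Pricing for Power Networks (MSPN)** algorithm. Suppose that lossy units can spill and that the network is radial or outage-tolerant (Assumptions 1 and 2). Theorem 1 shows that, given a simulator, MSPN has gap at most $25\Gamma/V$ for *every* capacity vector and *every* power of two $V\ge2$. The input process is finite-valued, but it need not be stationary or mixing. The average number of optimal power flow (OPF) problems per slot is bounded by a function of $V$ alone. Corollary 1 removes the simulator in the i.i.d. and Markov settings of [1], with the state set known in the latter.

The price is computation, since LOPN solves only one OPF per slot. Theorem 2 shows that any controller with our finite-horizon guarantee must make $2^{\Omega(V^{1/3}/\log V)}$ queries per slot to the input model on some Markov instance.

We take the recursive evaluation from [9], [10] and the sampling of time slots from [9]. The underlying iteration is that of Chambolle and Pock [11], a relative of progressive hedging [12]. Storage prices that change only when a unit is full or empty are classical; see [13]. The new ingredients are:

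- a penalty for the level constraints whose conditioning does not depend on the capacities;
- a proof that large units can use stale prices, which removes the capacities from the average work;
- a tracking step that restores exact feasibility under the network constraints.

Section II gives the model. Section III presents the algorithm and its guarantee, Section IV the lower bound, and Section V the conclusions. Proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [1], with $N$ buses and a more general input process.

*A. Energy Supply and Demand:* In slot $t=0,1,\dots$ the operator observes a state $\omega_t$ from a finite set. It determines the loads $L_i[t]\ge0$ and the renewable outputs $X_i[t]\ge0$. The law of $(\omega_t)$ is arbitrary and is not affected by the control. Conventional generation $G_i$ and injected renewable energy $H_i$ satisfy
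$$0\le G_i^{\min}\le G_i[t]\le G_i^{\max}<\infty,\qquad H_i[t]\le X_i[t].\tag{1}$$
A bus *can spill* if $H_i[t]$ has no lower bound there. At other buses, $H_i[t]\ge0$.

*B. Energy Storage:* Each bus $i$ in a set $\mathcal S$ has a storage unit, which draws $Y_i[t]$ from the bus. Elsewhere $Y_i[t]=0$. With efficiencies in $(0,1]$,
$$E_i[t+1]=E_i[t]+Z_i[t],\qquad Z_i=\eta_{i,\rm ch}\max(Y_i,0)+\min(Y_i,0)/\eta_{i,\rm dis},\tag{2}$$
$$-Y^{\max}_{i,\rm dis}\le Y_i[t]\le Y^{\max}_{i,\rm ch},\qquad 0\le E_i[t]\le E_i^{\max}.\tag{3}$$
Define the *rate* and the *duration* of unit $i$ by
$$r_i=\max\big(\eta_{i,\rm ch}Y^{\max}_{i,\rm ch},\,Y^{\max}_{i,\rm dis}/\eta_{i,\rm dis}\big)>0,\qquad \tau_i=E_i^{\max}/r_i .$$
As in [1], $\tau_i\ge1$, since a rate above the capacity can never be used.

*C. Power Network Model:* The flows obey
$$P_{i,j}[t]=B_{i,j}(\theta_i[t]-\theta_j[t]),\qquad |P_{i,j}[t]|\le P_{i,j}^{\max},\tag{4}$$
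$$L_i[t]-H_i[t]-G_i[t]+Y_i[t]+\sum\nolimits_jP_{i,j}[t]=0.\tag{5}$$
As in [1], every state admits a dispatch in which all units are idle.

*D. Cost Model and Problem Formulation:* The cost of slot $t$ is $C[t]=\sum_i(p_iG_i[t]+q_iG_i[t]^2)$, with $p_i,q_i\ge0$. Let
$$\overline{f_{\min}}=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,C[t],\qquad f_T=\inf\ \frac1T\sum_{t<T}\mathbb E\,C[t].\tag{6}$$
Both infima are over feasible causal policies. The second is also over the initial levels. Hence $\limsup_Tf_T\le\overline{f_{\min}}$.

Let $F_t(z)$ be the least cost of a dispatch in state $\omega_t$ with storage increments $z\in\mathbb R^{\mathcal S}$, when the bounds on the levels are ignored. It is $+\infty$ if there is no such dispatch.

**Assumption 1.** Every unit is lossless or is located at a bus that can spill.

**Assumption 2.** The network is *radial* (a tree), or it is *outage-tolerant*: whenever $F_t(z)$ is finite, it remains finite when any one coordinate of $z$ is set to zero.

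These assumptions are not stated in [1]. The first makes the problem convex. Outage tolerance is what justifies comparing an action with the same action with one unit idle, as is done in the proof of Lemma 1 of [1]. Both hold in the network model of [3], where every bus can generate and curtail without limit.

**Lemma 1.** *Under Assumptions 1 and 2, $F_t$ is convex and lower semicontinuous with compact domain. There are numbers $\rho_i>0$, independent of the capacities and of the law of the process, with the following property. If $F_t(z)<\infty$ and $z_i\ne0$, then for every small enough $e>0$ there is a $z'$, with each $z'_j$ between $0$ and $z_j$, such that $|z_i-z_i'|=e$ and*
$$F_t(z')+\sum\nolimits_{j\ne i}\rho_j|z_j-z'_j|\le F_t(z)+\rho_ie.\tag{7}$$
*In two cases the numbers are explicit:*

1. *In a radial network, any common positive value $\rho\ge\max_j(p_j+2q_jG_j^{\max})$ works.*
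2. *If every storage bus can spill and always has $G_i^{\max}\ge L_i[t]+\sum_jP_{i,j}^{\max}$, then the network is outage-tolerant, and any positive $\rho_i\ge p_i+2q_iG_i^{\max}$ work.*

Lemma 1 is proved in Appendix A. We write
$$w_i=\rho_ir_i,\qquad \Gamma=\sum\nolimits_{i\in\mathcal S}w_i,\qquad \|z\|_\rho=\sum\nolimits_{i\in\mathcal S}\rho_i|z_i|.$$
In the two explicit cases, $\Gamma$ is the total storage power valued at the largest marginal cost of generation. In other outage-tolerant networks it also depends on the conditioning of the flow equations.

## III. Multi-Scale Pricing for Power Networks

MSPN computes a plan that respects the network but may violate the level bounds. It clips the plan to obtain virtual levels, and then tracks those levels with a feasible dispatch.

### A. Time Scales

Fix a power of two $V\ge2$. Unit $i$ has *class* $j\ge0$ if $2^j\le\tau_i<2^{j+1}$. For class $j$, divide time, starting at slot $0$, into *frames* of length $W_j$ and into *cells* of length $h_j$, where
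$$W_j=2^jV,\qquad h_j=\max(1,2^j/V^2).\tag{8}$$
These intervals are dyadic, so any two are nested or disjoint. A frame has at most $V^3$ cells. Let $W$ be the largest frame length of any unit.

For a unit $i$ of class $j$, put $\kappa_i=\tau_i/2-(h_j-1)$. A sequence $\lambda$ on one of its frames $I=\{s,\dots,s'\}$ is *admissible* if it takes values in $[-1,1]$ and is constant on cells. With the convention $\lambda_{s'+1}=0$, define
$$\mathrm{TV}(\lambda)=|\lambda_s|+\sum\nolimits_{t\in I}|\lambda_t-\lambda_{t+1}|.$$

### B. The MSPN Algorithm

A *simulator* maps a history $\omega_{\le a}$ and a random seed $\xi$ to a *scenario* $\sigma(\omega_{\le a},\xi)$. The scenario extends the history to the end of the current interval of length $W$, with the true conditional law.

Put $m=V^2$. At the start, draw seeds $\xi_{k,l}$ and uniform numbers $\zeta_{k,l}\in[0,1)$ for $1\le k\le V$ and $1\le l\le m$. They are independent of each other and of the process, and they are never redrawn.

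We define arrays $\pi^k,u^k,v^k,\lambda^k$, indexed by unit and slot, as functions of the path $\omega$. Set $u^0=\lambda^0=0$. Round $k=1,\dots,V$ has three parts.

*Prices.* If $t$ lies in the cell of unit $i$ that starts at slot $a$, then
$$\pi^k_{i,t}(\omega)=\frac1m\sum_{l=1}^m\lambda^{k-1}_{i,a}\big(\sigma(\omega_{\le a},\xi_{k,l})\big).\tag{9}$$

*Dispatch.* Writing $ru=(r_iu_i)_i$, solve the OPF
$$u^k_t=\arg\min_u\ F_t(ru)+\sum_iw_i\Big[\pi^k_{i,t}u_i+\tfrac12(u_i-u^{k-1}_{i,t})^2\Big].\tag{10}$$

*Multipliers.* If $t$ lies in the cell of unit $i$ with start $a$ and length $h$, then
$$v^k_{i,t}=\frac1m\sum_{l=1}^m(2u^k-u^{k-1})_{i,\,a+\lfloor h\zeta_{k,l}\rfloor}.\tag{11}$$
On each frame $I$ of unit $i$,
$$(\lambda^k_{i,t})_{t\in I}=\arg\min_{\lambda\text{ admissible}}\ \kappa_i\mathrm{TV}(\lambda)+\sum_{t\in I}\Big[-v^k_{i,t}\lambda_t+\tfrac12(\lambda_t-\lambda^{k-1}_{i,t})^2\Big].\tag{12}$$

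By induction, $\pi^k_t$ and $u^k_t$ depend only on $\omega_{\le t}$, and $\lambda^k_{i,t}$ depends only on the path up to the end of its frame. All three take values in $[-1,1]$, and $|v^k_{i,t}|\le3$.

**Algorithm 1 (MSPN).** *Set $\tilde E[0]=E[0]$. In each slot $t$:*

1. *For $k=1,\dots,V$ in order, compute and store the prices $\pi^k$ on the observed path for every class that has a cell starting at $t$. Do this by evaluating (9)–(12) recursively, using stored prices whenever they apply.*
2. *Compute $u^1_t,\dots,u^V_t$ and their average $\bar u_t$.*
3. *Update the virtual levels:*
$$\tilde E_i[t+1]=\min\big(E_i^{\max},\max(0,\tilde E_i[t]+r_i\bar u_{i,t})\big).\tag{13}$$
4. *Execute a least-cost dispatch whose increments $Z[t]$ solve*
$$\min_z\ F_t(z)+\|E[t]+z-\tilde E[t+1]\|_\rho\quad\text{s.t.}\quad 0\le E[t]+z\le E^{\max}.\tag{14}$$

### C. Performance

Define the clipped amounts $c_{i,t}$ by $\tilde E_i[t+1]=\tilde E_i[t]+r_i(\bar u_{i,t}-c_{i,t})$.

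**Lemma 2.** *Under Assumptions 1 and 2, MSPN satisfies (1)–(5) on every sample path, and for every $T$,*
$$\sum_{t<T}C[t]\le\sum_{t<T}\Big[F_t(r\bar u_t)+\sum_iw_i|c_{i,t}|\Big].\tag{15}$$

Lemma 2 is proved in Appendix B. Our main result follows.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For arbitrary capacities, any finite-valued input process with a simulator, and every multiple $T$ of $W$, MSPN satisfies*
$$\frac1T\sum_{t<T}\mathbb E\,C[t]\le f_T+\frac{25\,\Gamma}{V}.\tag{16}$$
*The expectation includes the algorithm's random draws. In particular,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,C[t]\le\overline{f_{\min}}+\frac{25\,\Gamma}{V}.\tag{17}$$
*During the $T$ slots in (16), MSPN solves at most $TV^{15V}$ single-slot convex OPFs and generates at most $TV^{15V}$ scenarios. For each unit it also solves at most $TV^{15V}$ programs (12), each in at most $V^3$ variables.*

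Theorem 1 is proved in Appendix C. In the stochastic models of [1], recorded data can replace the simulator, as shown in Appendix D.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $(\omega_t)$ is i.i.d., or is an irreducible Markov chain on a known finite set. Then (17) is achieved with no simulator and no knowledge of the probabilities, by running MSPN after an idle period. That period lasts $V^3W$ slots in the i.i.d. case and has finite mean in the Markov case.*

**Remark III.1.** Taking $V$ of order $E^{\sup}$, as in [1], gives a gap $O(1/E^{\sup})$ even if some units stay small. A larger $V$ gives any smaller gap with the same devices. Independence across buses is not needed. On the other hand, the work bound makes Theorem 1 a complexity result rather than a practical method. When all units are large and the inputs mix quickly, Lyapunov algorithms remain far cheaper. □

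## IV. A Lower Bound on the Computation

Consider a possibly randomized controller that faces a Markov chain. It knows the network, the state set, and the loads and renewables in each state. It learns the transition matrix only by observing the process and by reading rows of its choice. Reading a row is at least as informative as simulating one transition.

**Theorem 2.** *Let $n=2^d$ with $d\ge7$, and let $R=\lfloor n/(16d)\rfloor$. There is a radial network with $n$ lossless units, $\tau_i=1$ and $\Gamma=n$, with the following property. Let $T\ge n^2$, and let a feasible controller read at most $T2^R/n^2$ rows during the first $T$ slots. Then for some finite Markov chain, irreducible and aperiodic on its reachable states,*
$$f_T=0\qquad\text{and}\qquad\frac1T\sum_{t<T}\mathbb E\,C[t]\ge\frac{4\Gamma}{n^3}.$$

Theorem 2 is proved in Appendix E. For $V=8n^3$ we have $25/V<4/n^3$. A controller that guarantees (16) for all chains must therefore read $2^{\Omega(V^{1/3}/\log V)}$ rows per slot in the worst case. On this network $W=V$, so MSPN reads at most $V^{15V+1}$ rows per slot on average. The hard chain depends on $T$, as it must, because a fixed finite chain can eventually be read in full.

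## V. Conclusions

For radial or outage-tolerant networks in which lossy units can spill, the accuracy of online storage operation need not be tied to storage size. Given a simulator, a gap of $25\Gamma/V$ is attainable for all capacities, and the average number of OPFs per slot depends only on $V$. For the finite-horizon guarantee, the number of queries to the input model cannot be polynomial in $V$. We leave open the exact exponent, whether i.i.d. inputs permit polynomial work, and the cases excluded by Assumptions 1 and 2.

## References

[1] S. Lakshminarayana, Y. Xu, H. V. Poor, and T. Q. S. Quek, "Cooperation of storage operation in a power network with renewable generation," *IEEE Trans. Smart Grid*, 2016.

[2] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011.

[3] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Distributed online modified greedy algorithm for networked storage operation under uncertainty," arXiv:1406.4615.

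[4] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[5] T. Chen, Q. Ling, and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673.

[6] N. Halman, G. Nannicini, and J. Orlin, "On the complexity of energy storage problems," *Discrete Optimization*, 2018.

[7] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713.

[8] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Mathematical Programming*, 2021.

[9] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[10] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

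[11] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, 2011.

[12] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty," *Math. Oper. Res.*, 1991.

[13] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Operations Research*, 2019.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

## Appendix A: Proof of Lemma 1

*Convexity.* Relation (2) is equivalent to $Y_i=y_i(z_i):=\max(z_i/\eta_{i,\rm ch},\,\eta_{i,\rm dis}z_i)$, and the rate limits are bounds on $z_i$. For a lossless unit, $y_i$ is linear. For a lossy unit we may relax the relation to $Y_i\ge y_i(z_i)$ without changing $F_t$, since the excess can be spilled. The feasible pairs $(z,G)$ thus form a polytope. Minimizing a continuous convex cost over $G$ gives the stated properties of $F_t$.

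*Radial networks.* On a tree, any line flows are induced by some angles. Take an optimal dispatch for $z$, and an idle dispatch marked by the superscript $0$. Put $\Delta P=P-P^0$ and $\Delta_j=G_j+H_j-G_j^0-H_j^0$. By (5),
$$\sum\nolimits_k\Delta P_{j,k}=\Delta_j-Y_j .$$

Suppose $z_i<0$. Let $U$ consist of $i$ and the buses reachable from $i$ along directed lines with $\Delta P>0$. Lines leaving $U$ have $\Delta P\le0$, so $\sum_{j\in U}(\Delta_j-Y_j)\le0$. Since $Y_i<0$, some $j\in U$ has $\Delta_j<0$ or $Y_j>0$. Reduce the output of unit $i$, and the flow along the path from $i$ to $j$, by $e'=\eta_{i,\rm dis}e\le e$.

- If $\Delta_j<0$, raise by $e'$ one of $G_j,H_j$ that is below its idle value. This costs at most $\rho e$.
- Otherwise lower $Y_j$ by $e'$. This lowers $z_j$ by at most $e$.

Suppose $z_i>0$. If bus $i$ can spill, spill the energy that is no longer stored. Otherwise unit $i$ is lossless. The symmetric argument gives a path with $\Delta P>0$ from some $j$ to $i$, where $\Delta_j>0$ or $Y_j<0$. Reduce $Y_i$ and the flow on this path by $e$.

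- If $\Delta_j>0$, lower by $e$ one of $G_j,H_j$ that is above its idle value.
- Otherwise, spill $e$ at $j$ if possible. If not, unit $j$ is lossless, and we reduce its discharge by $e$.

Apart from spilling, each change moves a variable toward its idle value. All bounds therefore hold for small $e$, and (7) follows in every case.

*Outage-tolerant networks.* Let $z'$ be $z$ with coordinate $i$ moved toward zero by $e\le|z_i|$. It is feasible by outage tolerance and convexity. Hoffman's theorem [14] states that for each matrix $A$ there is a constant $c_A$ such that any $x$ lies within distance $c_A\|(Ax-b)^+\|$ of $\{x':Ax'\le b\}$, whenever this set is nonempty.

For given increments, the dispatch constraints are linear, with a matrix that depends only on the network. Passing from $z$ to $z'$ changes only the balance equation at $i$, by at most $e/\eta_{i,\rm ch}$. Hence some dispatch for $z'$ lies within a constant times $e$ of the optimal dispatch for $z$. The cost is Lipschitz on the bounds (1), which gives (7).

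In case 2 of the lemma, keep all flows fixed and move $z_i$ toward zero by any $e\le|z_i|$. Energy no longer stored is spilled. Energy no longer discharged, which is at most $e$, is replaced by raising $H_i$ up to $X_i$ and then raising $G_i$. The bound on $G_i^{\max}$ makes this possible, and the cost is at most $\rho_ie$. □

## Appendix B: Proof of Lemma 2

Let $\mathcal B$ be a product of closed intervals that contains $0$ and a point $y$. We claim that
$$\min_{z'\in\mathcal B}\big\{F_t(z')+\|z'-y\|_\rho\big\}\le F_t(z)+\|z-y\|_\rho\qquad\text{for all }z.\tag{18}$$
Among the unconstrained minimizers of $F_t+\|\cdot-y\|_\rho$, which form a nonempty compact set, choose $z$ of least $\ell_1$ norm. Suppose that $z_i\notin\mathcal B_i$. Since $0,y_i\in\mathcal B_i$, moving $z_i$ toward zero by a small $e$ lowers $|z_i-y_i|$ by $e$. By (7), the point $z'$ of Lemma 1 is then a minimizer of smaller norm. This contradiction proves (18).

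Taking $\mathcal B=\{0\}$ gives a bound that we use later:
$$F_t(0)\le F_t(z)+\Gamma\qquad\text{for all }z.\tag{19}$$

Problem (14) admits $z=0$ and enforces all constraints, so MSPN is feasible. Apply (18) with the box of (14), $y=\tilde E[t+1]-E[t]$ and $z=r\bar u_t$. This gives
$$C[t]+\|E[t+1]-\tilde E[t+1]\|_\rho\le F_t(r\bar u_t)+\|E[t]-\tilde E[t]\|_\rho+\sum\nolimits_iw_i|c_{i,t}|.$$
Summing over $t$ yields (15). □

## Appendix C: Proof of Theorem 1

Fix a multiple $T$ of $W$. Until Step 4, fix also the draws $\xi,\zeta$, so that $\mathbb E$ averages over the path only. For arrays $x,y$ of functions of the path, put
$$\langle x,y\rangle=\frac1T\,\mathbb E\sum_{t<T}\sum_iw_ix_{i,t}y_{i,t},\qquad\|x\|^2=\langle x,x\rangle.$$
An array with entries in $[-1,1]$ has norm at most $\sqrt\Gamma$. Define
$$f(u)=\frac1T\,\mathbb E\sum_{t<T}F_t(ru_t),\qquad g(\lambda)=\frac1T\,\mathbb E\sum_iw_i\kappa_i\sum_{\text{frames }I}\mathrm{TV}(\lambda_{i,I}),$$
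$$\mathcal L(u,\lambda)=f(u)+\langle u,\lambda\rangle-g(\lambda).$$
Here $u$ ranges over causal arrays with $f(u)<\infty$. The array $\lambda$ is admissible on every frame, but it need not be causal.

Put $\gamma=1-2/V^2$. Since $h_j-1\le\tau_i/V^2$ for a unit of class $j$,
$$\tau_i/4\le\gamma\tau_i/2\le\kappa_i\le\tau_i/2.\tag{20}$$

### Step 1: The penalty controls the clipping

**Lemma 3.** *Fix a unit, one of its frames $I$, and a path, and omit the index $i$.*

*(a) Some admissible $\lambda$ satisfies $\sum_I|c_t|\le\sum_I\lambda_t\bar u_t-\kappa\mathrm{TV}(\lambda)+\tau$.*

*(b) If $ru^*_t$ are the increments of a trajectory in $[0,E^{\max}]$, then $\gamma\sum_I\lambda_tu_t^*\le\kappa\mathrm{TV}(\lambda)$ for all admissible $\lambda$.*

*Proof.* Let $s$ be the first slot of $I$. For any sequence $x$, summation by parts gives
$$\sum_{t\in I}\lambda_t(x_{t+1}-x_t)=-\lambda_sx_s+\sum_{t\in I}(\lambda_t-\lambda_{t+1})x_{t+1}.\tag{21}$$
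For (b), let $x_t$ be the level divided by $r$, minus $\tau/2$. Then $|x_t|\le\tau/2$, so (21) is at most $(\tau/2)\mathrm{TV}(\lambda)$. Now use (20).

For (a), let $x_t=\tilde E[t]/r-\tau/2$. Then $x_{t+1}-x_t=\bar u_t-c_t\in[-1,1]$, and $c_t\ne0$ implies $x_{t+1}=\mathrm{sign}(c_t)\tau/2$. As the cell length $h$ satisfies $h-1<\tau$, no cell contains clippings of both signs.

Let $\lambda_t$ be the sign of the first nonzero clipping in $I$ at or after the start of the cell of $t$, and let it be $0$ if there is none. Then $\lambda$ is admissible and $\lambda_tc_t=|c_t|$.

If $\lambda_t\ne\lambda_{t+1}$, then $t$ ends a cell that contains a clipping of sign $\lambda_t$. Hence $\lambda_tx_{t+1}\ge\tau/2-(h-1)=\kappa$, and $\lambda_t-\lambda_{t+1}$ has the sign of $\lambda_t$. By (21),
$$\sum_I\lambda_t\bar u_t-\sum_I|c_t|\ge-\frac\tau2+\kappa\big(\mathrm{TV}(\lambda)-1\big)\ge\kappa\mathrm{TV}(\lambda)-\tau.\qquad\square$$

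Let $\lambda^\circ$ collect the sequences of part (a) over all units, frames and paths. Since $\tau_i/W_j\le2/V$, Lemma 2 gives
$$\frac1T\sum_{t<T}\mathbb E\,C[t]\le\mathcal L(\bar u,\lambda^\circ)+\frac{2\Gamma}V.\tag{22}$$
Let $ru^*$ be the increments of any deterministic feasible causal policy, from any initial levels. Part (b), convexity and (19) give, for every $k$,
$$\mathcal L(\gamma u^*,\lambda^k)\le f(\gamma u^*)\le f(u^*)+(1-\gamma)\Gamma\le f(u^*)+\frac\Gamma V.\tag{23}$$

### Step 2: Stale prices are accurate

Define $(\Pi\lambda)_{i,t}=\mathbb E[\lambda_{i,t}\mid\omega_{\le t}]$ and $(\Pi'\lambda)_{i,t}=\mathbb E[\lambda_{i,t}\mid\omega_{\le a}]$, where $a$ starts the cell of unit $i$ that contains $t$.

**Lemma 4.** *For every $k$, $\|\Pi\lambda^k-\Pi'\lambda^k\|^2\le32\,\Gamma/V^2$.*

*Proof.* The case $k=0$ is trivial. Fix a unit of class $j$ and a frame $I$. If $h_j=1$, the two projections coincide, so assume $h_j=2^j/V^2$. Comparing the minimizer in (12) with the zero sequence gives, on every path,
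$$\kappa\mathrm{TV}(\lambda^k)\le\sum\nolimits_I(v_t^k+\lambda_t^{k-1})\lambda^k_t\le4W_j.$$
By (20), $\mathrm{TV}(\lambda^k)\le16V$.

Let $\mu_1,\dots,\mu_n$ be the values of $\lambda^k$ on the cells of $I$, and put $\mu_{n+1}=0$. Let $\mathcal G_s$ be generated by the states up to and including the first slot of cell $s$, and let $\mathcal G_{n+1}$ be generated by the whole path. Put
$$M_s=\mathbb E[\mu_s\mid\mathcal G_s],\qquad M'_s=\mathbb E[\mu_s\mid\mathcal G_{s+1}].$$
For $t$ in cell $s$, orthogonality of martingale increments gives
$$\mathbb E\big(\mathbb E[\mu_s\mid\omega_{\le t}]-M_s\big)^2\le\mathbb E(M_s')^2-\mathbb EM_s^2.$$
All these variables lie in $[-1,1]$, so
$$\mathbb E(M'_s)^2\le\mathbb EM_{s+1}^2+2\,\mathbb E|M'_s-M_{s+1}|\le\mathbb EM_{s+1}^2+2\,\mathbb E|\mu_s-\mu_{s+1}|.$$
Sum over $t\in I$. The squares telescope and $M_{n+1}=0$, so the total is at most $2h_j\,\mathbb E\,\mathrm{TV}(\lambda^k)\le32Vh_j=32W_j/V^2$. Summing over frames and units proves the lemma. □

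### Step 3: The primal-dual inequality

This step is the argument of [11] with error terms. Let $\mathsf A$ average each unit's entries over its cells, and put
$$\varepsilon^k=\pi^k-\Pi\lambda^{k-1},\qquad\delta^k=v^k-\mathsf A(2u^k-u^{k-1}).$$
Write $\Delta u=u^k-u^{k-1}$ and $\Delta\lambda=\lambda^k-\lambda^{k-1}$. The optimality conditions of (10) and (12) give, for all $u$ and $\lambda$,
$$f(u^k)-f(u)\le\langle\lambda^{k-1}+\varepsilon^k+\Delta u,\ u-u^k\rangle,$$
$$g(\lambda^k)-g(\lambda)\le\langle-u^k-\Delta u-\delta^k+\Delta\lambda,\ \lambda-\lambda^k\rangle.$$
We dropped $\Pi$ because $u-u^k$ is causal, and $\mathsf A$ because $\lambda-\lambda^k$ is constant on cells.

Add the two inequalities, and add $\langle u^k,\lambda-\lambda^k\rangle-\langle\lambda^k,u-u^k\rangle$ to both sides. With $y=u-\lambda$ and $y^k=u^k-\lambda^k$, we obtain
$$\mathcal L(u^k,\lambda)-\mathcal L(u,\lambda^k)\le\langle y^k-y^{k-1},y-y^k\rangle+2\sqrt\Gamma\big(\|\varepsilon^k\|+\|\delta^k\|\big).$$
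The inner product is at most $\frac12\|y-y^{k-1}\|^2-\frac12\|y-y^k\|^2$, and $\|y-y^0\|^2\le4\Gamma$. Take $u=\gamma u^*$ and $\lambda=\lambda^\circ$, and average over $k$. Convexity of $\mathcal L$ in $u$, together with (22) and (23), yields
$$\frac1T\sum_{t<T}\mathbb E\,C[t]\le f(u^*)+\frac{5\Gamma}V+\frac{2\sqrt\Gamma}V\sum_{k=1}^V\big(\|\varepsilon^k\|+\|\delta^k\|\big).\tag{24}$$

### Step 4: The sampling errors

We now average over $\xi$ and $\zeta$. The array $\lambda^{k-1}$ does not depend on the seeds of round $k$. Given the path and the earlier draws, each entry of $\pi^k$ is thus an average of $m$ independent variables in $[-1,1]$, whose mean is the corresponding entry of $\Pi'\lambda^{k-1}$. The mean of $\|\pi^k-\Pi'\lambda^{k-1}\|^2$ is therefore at most $\Gamma/V^2$. By Lemma 4, the mean of $\|\varepsilon^k\|$ is at most $(1+\sqrt{32})\sqrt\Gamma/V\le7\sqrt\Gamma/V$.

Likewise, $u^k$ and $u^{k-1}$ do not depend on the numbers $\zeta_{k,l}$, and the terms in (11) lie in $[-3,3]$. The mean of $\|\delta^k\|$ is thus at most $3\sqrt\Gamma/V$.

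The right side of (24) consequently has mean at most $f(u^*)+25\Gamma/V$. The comparison policy costs at least $f(u^*)$, and randomized policies are mixtures of deterministic ones. This proves (16). Slot costs are bounded, so (17) follows.

### Step 5: The amount of computation

A *task* of round $k$ and class $j$ computes (9) for all units of that class, on one cell and one path. Tasks of round $1$ return zero.

A task of round $k\ge2$ generates $V^2$ scenarios. On each, it computes $\lambda^1,\dots,\lambda^{k-1}$ on one frame. By (11), this requires $u^1,\dots,u^{k-1}$ at no more than $V\cdot V^3\cdot V^2$ slots of that frame. The task therefore solves at most $V^9$ OPFs, and at most $V^3$ programs (12) per unit. Each OPF requests the prices of a lower round from every class. A request that is not answered from the store starts a child task.

Consider a task of class $j$ launched by line 1 of Algorithm 1 in slot $a$. Suppose a path agrees with the observed one through slot $a$. Then any request on that path for a cell starting at or before $a$ is answered from the store, because it concerns a lower round and an observed history. By induction, all proper descendants have cells starting after $a$, and all their scenarios agree with the observed path through slot $a$.

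Put $\ell=3\log_2V$. By (8), a frame of any class $j'$ is a cell of class $j'+\ell$. Let $I_n$ be the frame of class $j+n\ell$ that contains $a$. We claim that a descendant at depth $n$ has its frame inside $I_n$, and that its children have class less than $j+(n+1)\ell$.

The root has frame $I_0$. If a task has its frame inside $I_n$, all its requests concern slots of $I_n$. For a class $j'\ge j+(n+1)\ell$, the requested cell contains $I_n$. It thus starts at or before $a$, and the price is in the store. For a smaller class, the frame of the requested cell meets $I_n$ and is no longer than $I_{n+1}$, so it lies inside $I_{n+1}$. This proves the claim.

Rounds decrease along the recursion, so the depth is at most $V-1$. Each task has at most $\beta_j=V^9(j+V\ell)$ children, and the recursion contains at most $2\beta_j^{V-1}$ tasks. It therefore uses at most $\beta_j^V$ OPFs, at most as many scenarios, and at most as many programs (12) per unit.

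Over $T$ slots, line 1 launches at most $VT/h_j\le TV^32^{-j}$ tasks of class $j$. Lines 2 and 4 add $V+1$ OPFs per slot. We have $(j+V\ell)^V\le(V\ell)^Ve^{j/\ell}$ and $3\le\ell\le V^2$. Each count, divided by $T$, is thus at most
$$V+1+V^3(V^{10}\ell)^V\sum_{j\ge0}\Big(\frac{e^{1/3}}2\Big)^j\le V+1+4V^{12V+3}\le V^{15V}.\qquad\square$$

## Appendix D: Proof of Corollary 1

MSPN needs $Vm=V^3$ independent seeds.

In the i.i.d. case, idle for $V^3W$ slots and cut the record into $V^3$ strings of length $W$. Each string $\xi$ is a seed: the scenario takes the value $\xi(t\bmod W)$ in slot $t>a$. The seeds are independent of the later inputs, so Theorem 1 applies. The idle period does not affect the time average.

In the Markov case, fix a state $\omega^\circ$. Idle until $V^3W$ transitions out of every state have been seen and the chain is at $\omega^\circ$. This stopping time has finite mean. The first $V^3W$ successors of each state are independent draws from the corresponding row. Arrange them in $V^3$ tables $\xi$, indexed by a slot modulo $W$ and a state, and simulate by $\omega_{t+1}=\xi(t\bmod W,\omega_t)$.

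By the strong Markov property, the subsequent process is independent of the tables. Hence (16) holds for it, with the value $f_T^\circ$ of the chain started at $\omega^\circ$. From its first visit to $\omega^\circ$, any policy for the original chain is a mixture of policies and initial levels for that chain. The hitting time has finite mean and slot costs are bounded, so $\limsup_Tf_T^\circ\le\overline{f_{\min}}$. This gives (17). □

## Appendix E: Proof of Theorem 2

The controller must keep one unit of energy in the correct device. We hide that device by recursive secret sharing, in the spirit of [15]. As in the soundness argument of [16], a wrong choice can be corrected in each round only with small probability.

*The network.* There is a hub, and a *leg* for each $b\in\mathbb F_2^d$. A leg is a path from the hub through a middle bus to a storage bus, and both its lines have limit $1$. The units are lossless, with capacity and rates $1$. Every bus has a generator with range $[0,n]$, $p_i=1$ and $q_i=0$. Thus we may take $\rho_i=1$ and $\Gamma=n$. All loads below can be served locally, so idling is feasible.

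A *closed* leg has load $2$ at its middle bus and renewable output $1$ at its storage bus, and it adds $1$ to the renewable output of the hub. An *open* leg has none of these.

*The chain.* Let $D=Rd\le n/16$. Time consists of episodes with the following parts.

1. With probability $1/2$ there is a slot with no loads or renewables. This makes the chain aperiodic.
2. For one slot, all legs are open and the hub has renewable output $n$.
3. For one slot, all legs are open and the hub has load $n-1$.
4. There are $D$ rounds, in $R$ groups of $d$. In round $k$, a vector $s_k$ is drawn uniformly outside the span of the earlier vectors of its group. Each of the $n/2$ pairs $\{b,b+s_k\}$ is then opened for one slot, with all other legs closed.
5. For one slot, only leg $b_D$ is open and the hub has load $1$.

The leg $b_D$ is determined by a *key*. A key consists of $b_0\in\mathbb F_2^d$ and one bit $\alpha(s_1,\dots,s_{k-1})$ for each possible prefix, and it defines
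$$b_k=b_{k-1}+\alpha(s_1,\dots,s_{k-1})\,s_k.$$
There are $J=16\cdot2^RT$ keys, and part 2 selects the index of one uniformly at random.

The state records this index, the position in the episode, the vectors drawn so far, and, in part 5, the value $b_D$. Only the rows leading to part 5 depend on the keys. Each reveals one *leaf*, meaning the value of $b_D$ for one key and one sequence $(s_1,\dots,s_D)$. An episode lasts at most $K=Dn/2+4\le n^2/16$ slots.

A policy that knows the keys pays nothing. It fills all units in part 2, empties all but $b_0$ in part 3, and moves the remaining energy along $b_1,\dots,b_D$. Hence $f_T=0$. We now choose the keys independently and uniformly. It suffices to bound the controller's cost on average over this choice.

*Step 1: Fewer than $2^R$ leaves of a key reveal nothing about $b_0$.* We show by induction on $R$ that the joint law of any fixed set of fewer than $2^R$ leaves, given $b_0$, does not depend on $b_0$. For $R=0$ the set is empty.

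Otherwise split the set according to $(s_1,\dots,s_d)$. At most one part has $2^{R-1}$ or more leaves. Condition on $b_0$ and on the bits of all prefixes shorter than $d$. The parts are then independent, and by induction the law of each small part does not depend on the conditioning. The law of the large part depends on it only through the corresponding $b_d$. Since $s_1,\dots,s_d$ is a basis, $b_d$ is uniform given $b_0$. This completes the induction.

Adaptive reading does not help. Fix all randomness other than this key. A given transcript then occurs exactly when a fixed set of its leaves takes prescribed values. Thus $b_0$ is uniform given any transcript that contains fewer than $2^R$ of them.

*Step 2: A cut inequality.* Consider a slot in parts 3–5, and a set $\mathcal A$ of units that contains all or none of the open ones. We claim that
$$\sum_{b\in\mathcal A}Y_b[t]\le C[t]-L_{\rm hub}[t]\cdot\mathbb 1\{\mathcal A\text{ contains the open units}\}.\tag{25}$$
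Sum (5) over the buses of $\mathcal A$ and the middle buses of closed legs. If $\mathcal A$ contains the open units, include also the hub and the open middle buses. No line of an open leg crosses this cut.

Each closed middle bus consumes $2$. Each of its two neighbors contributes at most $1$ for that leg: as renewable output if the neighbor is inside the cut, and through the line if it is outside. Total generation equals $C[t]$, so (25) follows.

*Step 3: The cost of one episode.* Let $c$ be the cost of an episode. By (25) applied to all units, the total stored energy is at most $1+c$ from the end of part 3 to the end of the episode.

Let $e_k$ be the energy in unit $b_k$ after round $k$, with $e_0$ measured after part 3. Let $o_k$ be the energy in unit $b_{k-1}+s_k$ just before round $k$. Apply (25) to $\{b_{k-1},b_{k-1}+s_k\}$ throughout round $k$. It shows that $e_k$ is at most $e_{k-1}+o_k$ plus the cost of the round. It also shows that part 5 costs at least $1-e_D$. Therefore
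$$c\ge1-e_0-\sum\nolimits_{k=1}^Do_k.$$
Given the keys and the past, $s_k$ takes each value with probability at most $2/n$. Hence $\mathbb E\,o_k\le2(1+\mathbb E\,c)/n$.

Call the episode *exposed* if the controller has seen at least $2^R$ leaves of its key by the end of part 3. Let $\phi$ be the probability of this event. By Step 1, $\mathbb E\,e_0\le\phi+(1+\mathbb E\,c)/n$. Since $(2D+1)/n\le1/7$, we obtain $\mathbb E\,c\ge1-\phi-(1+\mathbb E\,c)/7$, and so
$$\mathbb E\,c\ge\tfrac34-\phi.$$

*Step 4: Few episodes are exposed.* The first $Q=\lfloor T/K\rfloor\ge T/(2K)$ episodes end within $T$ slots. An episode can be exposed in only two ways.

- Its key was used or read before being selected. At most $2\cdot2^RT$ keys are touched in $T$ slots, so this has probability at most $1/8$.
- The controller reads at least $2^R$ rows during parts 2 and 3. This happens in at most $T/n^2\le Q/8$ episodes.

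The expected total cost is therefore at least
$$Q\Big(\frac34-\frac14\Big)\ge\frac{T}{4K}\ge\frac{4T}{n^2}=\frac{4\Gamma T}{n^3}.$$
Some choice of the keys attains at least this average. □
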